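# Uncomputable Efficiency Thresholds and Price of Stability in Strategic Networks with Polynomial Localized Payoffs

Claude

*Autonomous unpublished manuscript*

## Abstract

Models of strategic network formation are usually analyzed by listing the parameter values for which an efficient network is pairwise stable. Vallam et al. produced such a list for most parameters of a game in which a node's payoff depends only on its degree $d$ and on the number $\sigma$ of links among its neighbours. We show that for general payoffs of this kind the list need not be computable.

For every left-computably enumerable real $\omega\in(0,1)$, we construct a family of $n$-player games with payoffs $d+n^2U_\theta$. Here $U_\theta$ is a rational polynomial in $d/n$ and $\sigma/n^2$ that depends affinely on a parameter $\theta\in[0,1]$. The price of stability is $1$ for every $n\ge2$ if $\theta\ge\omega$, and is $\Theta(1/n)$ if $\theta<\omega$. On one parameter curve, an arbitrarily small perturbation of the model of Vallam et al. has an asymptotic threshold at the same point.

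It follows that linear inequalities between homomorphism densities are undecidable already for a fixed finite list of graphs, each consisting of edges and triangles that share one vertex. This strengthens a theorem of Hatami and Norin. Our polynomials have high degree, and the results do not cover payoffs that are affine in $\sigma$.

## I. Introduction

Individuals who choose their own links need not build the network that is best for the group. Since the work of Jackson and Wolinsky [1], a central question has been to determine when some pairwise stable network is also efficient. The price of stability [2] measures this. It is the total payoff of the best stable network divided by the total payoff of an efficient network.

Vallam, Subramanian, Narayanam, Narahari and Narasimha [3] posed the question for *localized payoffs*, which a node can evaluate from its immediate neighbourhood. In their game a node gains from its links, pays for them, and is rewarded for bridging neighbours that are not linked to each other. Using Turán's theorem and a lower bound on the number of triangles, they showed that the price of stability is $1$ for most parameter values. They chose their bridging term to keep the analysis simple, and pointed out that other choices are possible.

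This raises a general question. Which payoffs built from the same two local statistics make stability compatible with efficiency? One might expect a complete answer, because the players are identical and each of them observes only two numbers.

We prove that there is no algorithmic answer. The obstruction appears within a single one-parameter family of polynomial payoffs. In this family bridging is always valued, the best stable network is always the complete network, and there is exactly one transition between efficiency and inefficiency. The location of that transition cannot be computed.

### A. Relevant Work

Bridging benefits were modelled by Buskens and van de Rijt [4] and by Kleinberg et al. [5], among others. Like [3], these papers study particular payoff formulas.

Hatami and Norin [6] proved that linear inequalities between homomorphism densities are undecidable. Blekherman, Raymond and Wei [7] extended this to weighted graphs. We take two ideas from [6]: the equality cases of Goodman's bound [8] supply integers, and a large penalty forces near-equality. The reduction in [6] needs many independent copies of this structure, which it obtains from large rigid pattern graphs. A sum of localized payoffs has no access to such patterns. Nor can it contain the products of counts that are compared in recent work on bag containment [9].

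On complete multipartite networks our problem concerns symmetric functions of the class sizes. Nonnegativity of such functions was shown to be undecidable by Acevedo et al. [10] for several groups of variables, and by Debus and Schabert [11] for one group. The latter is the closest result to our Proposition 2. Its instances are polynomials in many power sums. Our total payoff is necessarily *linear in every power sum except the second*, so all multiplications must pass through that one quantity. This is the main difficulty.

Uncomputable critical points are known for quantum spin systems [12], which suggested the form of our theorems.

### B. Our Contributions

A real number is *left-computably enumerable* (left-c.e.) if some algorithm lists the rationals below it. Such a number need not be computable.

- *Section II: The Model.* We introduce coordinates in which every node of a complete multipartite network knows both the size of its own class and the density of the whole network.
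- *Section III: Pairwise Stable Networks.* We show that in our games a stable network that is sufficiently close to complete is complete.
- *Section IV: Efficient Networks.* We encode a Diophantine equation in the multiplicities of class sizes. We then construct a polynomial payoff under which the complete network can be beaten only if the equation has a suitable solution.
- *Section V: Price of Stability.* We realize every left-c.e. real in $(0,1)$ as an efficiency threshold, both for polynomial payoffs and for small perturbations of the model of [3] on the curve $\delta-c=\delta^2$. The undecidability results follow.

## II. A Model for Network Formation with Polynomial Localized Payoffs

A network $G$ is a simple undirected graph on $n$ nodes. Node $i$ has neighbourhood $N_i$ and degree $d_i$, and $\sigma_i$ is the number of links inside $N_i$. Let $H_i$ be the complement of $N_i$, so that $i\in H_i$.

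*Local coordinates.* Put
$$h_i=1-\frac{d_i}{n},\qquad s_i=h_i^2+\frac{d_i^2-2\sigma_i}{n^2}.$$
Both lie in $[0,1]$. The rational polynomials in $(h_i,s_i)$ are exactly the rational polynomials in $(d_i/n,\sigma_i/n^2)$. We write $\langle f\rangle=\frac1n\sum_i f(h_i,s_i)$.

*Global quantities.* Let $S=\langle h\rangle$. This is the density of unlinked ordered pairs, including the pairs $(i,i)$. Call a set of three nodes a *defect* if it spans exactly one link. If there are $\tau$ defects, put $\kappa=2\tau/n^3$.

The following is a local form of Goodman's count [8].

**Lemma 1.** *Every network satisfies $\langle s-h\rangle=-\kappa$ and $\langle|s-S|\rangle\le3\kappa$.*

*Proof.* Let $I_i$ count the defects in which $i$ is the unlinked node, and let $E_i$ count those in which $i$ is an end of the link. There are $d_i^2-2\sigma_i$ unlinked ordered pairs inside $N_i$, there are $h_i^2n^2-2I_i$ inside $H_i$, and there are $2E_i$ between the two sets. Hence $n^2(s_i-S)=2I_i-2E_i$. Now use $\sum_iI_i=\tau$ and $\sum_iE_i=2\tau$. ∎

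**Example 1.** A complete multipartite network with classes of sizes $a_1n,\dots,a_mn$ has no defects. A node in class $j$ has $h_i=a_j$, and every node has $s_i=S=\sum_j a_j^2$. In the cycle on six nodes, by contrast, $h_i=S=2/3$, $s_i=5/9$ and $\kappa=1/9$.

### A. The Network Formation Games

A network is *pairwise stable* if no node gains by deleting one of its links, and no absent link would strictly benefit one end without harming the other. It is *efficient* if it maximizes $u(G)=\sum_iu_i(G)$. We write $\mathrm{PoS}_n$ for the largest value of $u(G)$ over pairwise stable networks on $n$ nodes, divided by its largest value over all networks on $n$ nodes.

The payoff in [3] is
$$u_i^0=d_i(\delta-c)+\delta^2d_i(1-C_i),\qquad C_i=\sigma_i\Big/\binom{d_i}{2},\tag{1}$$
where $\delta,c\in(0,1)$ and the second term is zero when $d_i\le1$.

Given polynomials $R(h,s)$ and $g(h)$, we consider two games:
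$$\Gamma_1(R):\quad u_i=d_i+n^2\big(s_i-h_i+R(h_i,s_i)\big),$$
$$\Gamma_2(R,g):\quad u_i=u_i^0+\delta^2n\big(R(h_i,s_i)-g(h_i)(s_i-h_i)\big).$$
In $\Gamma_2$ we always assume that $\delta-c=\delta^2$. The main term of $\Gamma_1$ is a bridging benefit minus a cost that depends on the degree:
$$n^2(s_i-h_i)=2d_i^2-nd_i-2\sigma_i=2\Big[\binom{d_i}2-\sigma_i\Big]-d_i(n-1-d_i).\tag{2}$$

Call $R$ *small* if it and its two first partial derivatives are at most $1/100$ in absolute value on $[0,1]^2$. Call $g$ *small* if $|g|\le1/100$ on $[0,1]$ and $|g'|\le2$ on $[0,1/10]$. When $R$ and $g$ are small, both payoffs are strictly decreasing in $\sigma_i$.

## III. Analytical Deductions on Pairwise Stable Networks

**Proposition 1.** *Let $R$ and $g$ be small.*

*(a) The complete network $K_n$ is pairwise stable in $\Gamma_1(R)$ for $n\ge2$, and in $\Gamma_2(R,g)$ for $n\ge20$.*

*(b) In either game, a pairwise stable network with $S\le1/200$ and $\kappa\le S^3$ is complete.*

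*Proof.* Call node $i$ *good* if $h_i\le1/10$ and $s_i\le1/10$.

*Step 1 (a good node gains from every new link).* Suppose that $i$ has degree $d$ and links to a node with which it has $t\le d$ common neighbours. Then $h_i$ falls by $1/n$, and $s_i$ changes by $(4d+2-2n-2t)/n^2$, which is at most $2/n$ in absolute value. So $R$ changes by at most $0.03/n$.

In $\Gamma_1$, the gain is therefore at least
$$1+(4d+2-n-2t)-0.03n\ \ge\ 2d+3-1.03n.\tag{3}$$
This is positive for a good node.

In $\Gamma_2$, for $d\ge 2$ we have $u_i^0=\delta^2\big(2d-2\sigma_i/(d-1)\big)$. This increases by $\delta^2(2+C_i-2t/d)\ge\delta^2C_i$. A good node has $d\ge9$ and
$$C_i\ge2\sigma_i/n^2=(1-h_i)^2+h_i^2-s_i\ge0.71.$$
For such a node $|s_i-h_i|\le 1/10$, so $g(h_i)(s_i-h_i)$ changes by at most $(0.03+0.2)/n$. The gain is at least $\delta^2(0.71-0.26)>0$.

*Step 2 (proof of (a)).* Delete one link from $K_n$. Its ends now have $d=n-2$, for which (3) is positive. They also have $h_i=2/n$ and $s_i=(n+2)/n^2$, so they are good when $n\ge20$. In both cases each end loses from the deletion.

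*Step 3 (proof of (b)).* By Lemma 1 and Markov's inequality, at most $32\kappa n$ nodes have $s_i>1/10$. If $h_i>1/10$, then $2I_i\ge(h_i^2-S)n^2\ge n^2/200$. Since $\sum_i2I_i=\kappa n^3$, at most $200\kappa n$ nodes are of this kind.

By Step 1, any two good nodes of a stable network are linked. Hence
$$S\le\frac1n+464\kappa\le\frac1n+0.012\,S.$$
Thus $S\le1.02/n$ and $\kappa\le S^3<2/n^3$, so there are no defects. The first inequality now gives $S\le1/n$, and the network is complete. ∎

## IV. Analytical Study of Efficient Networks

By Lemma 1, the term $s-h$ penalizes defects and is neutral among complete multipartite networks. We will choose $R$ so that the competition among these networks encodes a Diophantine equation.

### A. Defects in a Graph

The next lemma uses the pivot rule of Ailon, Charikar and Newman [13], stopped early as in [14].

**Lemma 2.** *Every network can be made complete multipartite by changing at most $2\sqrt\kappa\,n^2$ pairs.*

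*Proof.* Let $\tau_i$ be the number of defects containing $i$, so that $\sum_i\tau_i=\frac32\kappa n^3$. Let $X$ be the set of unassigned nodes, which initially contains all nodes. As long as $\sum_{i\in X}|H_i\cap X|>\sqrt\kappa\,n^2$, averaging gives a node $i\in X$ with
$$\tau_i\le\tfrac32\sqrt\kappa\,n\,|H_i\cap X|.$$
Make $H_i\cap X$ a class: delete the links inside it, add the missing links to the rest of $X$, and remove it from $X$. Each changed pair forms a defect with $i$ in the original network. These steps therefore change at most $\frac32\sqrt\kappa\,n^2$ pairs in total.

When the process stops, make each remaining node a class of its own. This adds at most $\frac12\sqrt\kappa\,n^2$ links. ∎

### B. Diophantine Equations in the Class Sizes

A *profile* is a nonempty finite list $a=(a_i)$ of positive reals with sum at most $1$. We put
$$S(a)=\sum_i a_i^2,\qquad\langle f\rangle_a=\sum_ia_if(a_i)+\Big(1-\sum_ia_i\Big)f(0).$$
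Let $G_n(a)$ be the complete multipartite network with classes of sizes $\lfloor a_in\rfloor$, in which every remaining node forms its own class. By Example 1, for continuous $f(h,s)$ the average $\langle f\rangle$ on $G_n(a)$ tends to $\langle f(\cdot,S(a))\rangle_a$.

**Proposition 2.** *Let $\omega\in(0,1)$ be left-c.e. There is a polynomial $V(h,S)$ in $h$, with coefficients in $\mathbb Q(S)$, that has the following properties.*

*(a) Every profile for which $S=S(a)$ is sufficiently small satisfies $\langle V(\cdot,S)\rangle_a\le\omega+S$.*

*(b) For every rational $\rho\in(0,\omega)$ there is a sequence of profiles along which $S=S(a)\to0$, all entries are at most $2S$, and $\langle V(\cdot,S)\rangle_a\to\rho$.*

The polynomial $V$ will confine the entries to a finite list of sizes that depend on $S$. The multiplicities of these sizes then obey two equations, one for the sum of the entries and one for the sum of their squares. The first makes certain multiplicities the digits of $1/S$. The second multiplies $1/S$ by other multiplicities, and so checks many products at once, one in each digit position.

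*Proof.* Asymptotic notation refers to $S\to0$. All implied constants depend only on the polynomial $P$ of Step 1.

*Step 1 (the equation).* By the Davis–Putnam–Robinson–Matiyasevich theorem [15], every computably enumerable set of tuples of nonnegative integers is a projection of the set of nonnegative integer zeros of an integer polynomial. Choose such a polynomial $P_0(v_2,\dots,v_r)$ for the set $\{(v_2,v_3):v_3>0,\ v_2/v_3<\omega\}$. Put
$$P(v_0,\dots,v_r)=v_0\big(P_0^2+(v_1v_3-v_0v_2)^2\big)=\sum_\mu P_\mu v^\mu,$$
and let $D$ be its degree. It has no constant term, and its nonnegative integer zeros have two properties.

- (P1) If $P(v)=0$ and $v_0>0$, then $v_1<\omega v_0$.
- (P2) For rational $\rho\in(0,\omega)$ there are zeros with $v_0$ arbitrarily large, $v_1=\rho v_0$, and $v_1+\dots+v_r\le v_0$.

For (P2), fix a zero of $P_0$ with $v_2/v_3=\rho$, and let $(v_0,v_1)$ be a large multiple of $(v_3,v_2)$.

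*Step 2 (the standard sizes).* From now on $\mu$ and $\nu$ denote exponent vectors with $1\le|\mu|\le D$ and $0\le|\nu|<D$. We write $\mathbf 1_j$ for the $j$th unit vector.

List the vectors $\nu$ as $\nu_0=0,\nu_1,\dots,\nu_{T-1}$ in order of nondecreasing degree. Put
$$b=(r+1)T+2,\qquad b(\nu_k)=b+(r+1)k.$$
The numbers $b(\nu)+j$ with $0\le j\le r$ are distinct and lie in $[b,2b-3]$.

Define $q=S^{2D+2}$, $Y=(1-q^b)/S$ and $e_0=1$. For $1\le j\le r$, define
$$e_j=\frac{2q^j}{1+q^{2j}},\qquad\gamma_j=\frac{1+q^j}{1+q^{2j}},\qquad\gamma_j'=q^j\gamma_j.$$
Then $\gamma_j+\gamma_j'=\gamma_j^2+\gamma_j'^2=1+e_j$, so that
$$z_j:=\gamma_j'-\gamma_j'^2=\gamma_j^2-\gamma_j=(1+o(1))\,q^j.$$
Finally put
$$\lambda_\mu=\sum_{j:\,\mu_j>0}e_j\,q^{b(\mu-\mathbf 1_j)}\;-\;Yq^{b(\mu)}\;+\;P_\mu q^{2b-2},$$
where the middle term is omitted if $|\mu|=D$.

The vector $\mu-\mathbf 1_j$ precedes $\mu$ in the list whenever $|\mu|<D$, and $Yq\to0$. So the first sum dominates. Hence $\lambda_\mu$ is positive and of exact order $q^k$, where $k$ is the least of the numbers $b(\mu-\mathbf 1_j)+j$. Different $\mu$ give different $k$, and always $k\ge b>r$. For small $S$, the *standard sizes*
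$$\mathcal B=\{0,\ 1,\ \gamma_j,\ \gamma_j',\ \lambda_\mu\}$$
are therefore distinct points of $[0,2]$.

For any numbers $m_\mu$ and $v_j$, put $m_0=1$ and $\xi=Y-\sum_{j=0}^re_jv_j$. Collecting terms in the definition of $\lambda_\mu$ gives the identity
$$\sum_\mu m_\mu\lambda_\mu-Yq^b=\sum_\nu\sum_{j=0}^re_jq^{b(\nu)}\big(m_{\nu+\mathbf 1_j}-v_jm_\nu\big)+q^{2b-2}\sum_\mu P_\mu m_\mu-\xi\sum_\nu m_\nu q^{b(\nu)}.\tag{4}$$

*Step 3 (the polynomial).* Assign a score $\pi(\beta)$ to each nonzero standard size:
$$\pi(\gamma_1)=S,\qquad\pi(\gamma_j')=\pi(\lambda_\mu)=-S^{D+1},\qquad\pi(\beta)=0\ \text{ otherwise}.$$
Let $L$ be the Lagrange interpolation polynomial over $\mathbb Q(S)$ with
$$L(0)=-Yq^{1-2b},\qquad L(\beta)=Y\pi(\beta)/\beta\quad\text{for }\beta\in\mathcal B\setminus\{0\}.$$
Its coefficients are rational functions of $S$, and $Y\le1/S$. So there is an integer $\ell\ge1$ such that, for small $S$, both $|L|$ and $|L'|$ are at most $S^{-\ell}$ on $[0,Y]$, and every nonzero standard size is at least $2S^\ell$. Put $\zeta=S^{2\ell+2}q^{2b}$ and
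$$V(h,S)=L(Yh)-S^{-\ell}\prod_{\beta\in\mathcal B}\Big(\frac{Yh-\beta}{\zeta}\Big)^2.$$

*Step 4 (rounding).* To prove (a), we may assume that $\langle V\rangle_a\ge0$. Put $\beta_i=Ya_i$, and let $\hat\beta_i$ be a standard size nearest to $\beta_i$. Put $\Delta=\sum_ia_i|\beta_i-\hat\beta_i|$. Jensen's inequality gives
$$0\le\langle V\rangle_a\le S^{-\ell}-S^{-\ell}(\Delta/\zeta)^{2|\mathcal B|},$$
so $\Delta\le\zeta$. If $\hat\beta_i\ne0$, then $\beta_i\ge\hat\beta_i/2\ge S^\ell$, and so $a_i\ge S^{\ell+1}$. It follows that
$$\sum_{\hat\beta_i\ne0}|\beta_i-\hat\beta_i|\le S^{\ell+1}q^{2b},\qquad\sum_{\hat\beta_i=0}\beta_i^2\le Y\zeta.\tag{5}$$

Let $k_0,k_j,k_j',m_\mu$ be the numbers of entries rounded to $1,\gamma_j,\gamma_j',\lambda_\mu$ respectively. Let $w=Y-\sum_{\hat\beta_i\ne0}\beta_i$, which is nonnegative. We claim that
$$Y=k_0+\sum_{j=1}^r(k_j\gamma_j+k_j'\gamma_j')+\sum_\mu m_\mu\lambda_\mu+w+O(q^{2b}),\tag{6}$$
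$$Yq^b=\sum_{j=1}^r(k_j'-k_j)z_j+\sum_\mu m_\mu(\lambda_\mu-\lambda_\mu^2)+w+O(q^{2b}),\tag{7}$$
$$\langle V\rangle_a\le Sk_1-S^{D+1}\Big(\sum_{j=1}^rk_j'+\sum_\mu m_\mu\Big)-q^{1-2b}w+O(q^{2b}).\tag{8}$$

Equation (6) follows directly from (5). Next, $\sum_i\beta_i^2=Y^2S=Y-Yq^b$. By (5) and the bound $\beta_i+\hat\beta_i\le2/S$, rounding changes this sum by $O(q^{2b})$. Subtracting the rounded sum from (6) gives (7).

For (8), discard the penalty term of $V$. Replacing each $L(\beta_i)$ by $L(\hat\beta_i)$ changes the average by at most $S^{-\ell}\zeta$. Replacing the weight $\beta_i/Y$ by $\hat\beta_i/Y$ whenever $\hat\beta_i\ne0$ changes it by $O(q^{2b})$, again by (5). What remains is $\sum_{\hat\beta_i\neq0}\pi(\hat\beta_i)+wL(0)/Y$, as required.

*Step 5 (reading the digits).* By (6), $k_j=O(1/S)$ for $0\le j\le r$. Since $\langle V\rangle_a\ge0$, inequality (8) then gives
$$k_j',\,m_\mu=O(S^{-D-1}),\qquad w=O(q^{2b-1}).$$

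We use the following observation twice. Suppose that a fixed finite sum $\sum_kn_kf_k$ is $O(q^{p+1})$. Suppose also that the $n_k$ are integers of size $O(S^{-D-2})$, and that the $f_k$ have exact orders $q^{p_k}$ for distinct integers $p_k\le p$. Then all $n_k$ vanish when $S$ is small. Indeed, $S^{-D-2}q\to0$, so the nonzero term with least $p_k$ would dominate the other terms and the error.

By (7), $\sum_j(k_j'-k_j)z_j=O(S^{-D-1}q^b)=O(q^{r+1})$. Hence $k_j'=k_j$ for all $j\ge1$. Put $v_j=k_j$ for $j\ge1$, and $v_0=k_0+k_1+\dots+k_r$. Since $\gamma_j+\gamma_j'=1+e_j$, equation (6) becomes
$$\xi=Y-\sum_{j=0}^re_jv_j=O(S^{-D-1}q^b).$$
In particular, $v_0=1/S+o(1)$.

By (7), the left side of (4) equals $\sum_\mu m_\mu\lambda_\mu^2-w+O(q^{2b})$, which is $O(q^{2b-1})$. The last term of (4) is $O(S^{-2D-2}q^{2b})=O(q^{2b-1})$. The observation applies to the remaining terms of (4), with $p=2b-2$. It gives
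$$m_{\nu+\mathbf 1_j}=v_jm_\nu\ \text{ for all }\nu\text{ and }j,\qquad\sum_\mu P_\mu m_\mu=0.$$
Thus $m_\mu=v^\mu$ and $P(v)=0$. By (P1), $Sk_1=Sv_1<\omega Sv_0=\omega+o(S)$. Together with (8), this proves (a).

*Step 6 (realizing a solution).* Let $v$ be a zero given by (P2), with $v_0$ large. Put
$$k_j=k_j'=v_j\ \ (j\ge1),\qquad k_0=v_0-\sum_{j\ge1}v_j,\qquad m_\mu=v^\mu\le v_0^D.$$
Let $S$ vary over $[1/(v_0+1),\,1/(v_0-1)]$. On this interval $\xi=1/S-v_0+o(1)$. Define
$$w=\xi\sum_\nu m_\nu q^{b(\nu)}+\sum_\mu m_\mu\lambda_\mu^2.$$
By (4), equation (7) holds with no error term. Equation (6) holds with no error term precisely when
$$\xi\Big(1-\sum_\nu m_\nu q^{b(\nu)}\Big)=\sum_\mu m_\mu(\lambda_\mu+\lambda_\mu^2).$$
Both sums here are $O(S^{-D}q^b)$, while $\xi$ passes from $1+o(1)$ to $-1+o(1)$. The intermediate value theorem therefore gives a solution $S$. At this solution,
$$0\le\xi=O(S^{-D}q^b),\qquad0\le w=O(S^{-2D}q^{2b})=O(S^2q^{2b-1}).$$

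Let $a$ consist of the nonzero standard sizes divided by $Y$, with the chosen multiplicities. By (6) its entries sum to $1-w/Y\le1$. By (6) and (7) their squares sum to $(Y-Yq^b)/Y^2=S$. All entries are at most $2S$, and the penalty term of $V$ vanishes at each of them and at $0$. So (8) holds with equality and no error term, and
$$\langle V\rangle_a=Sv_1-O(S)\longrightarrow\rho\quad\text{as }v_0\to\infty.$$
This proves (b). ∎

### C. Finding the Payoff

We now pass from profiles to arbitrary networks, in which a node knows only its own estimate $s_i$ of $S$.

**Proposition 3.** *Let $\omega\in(0,1)$ be left-c.e. and let $\varepsilon>0$. There are an integer $J\ge3$ and polynomials $R_0,R_1\in\mathbb Q[h,s]$, both vanishing on $s=1$ and with $R_1\ge0$ on $[0,1]^2$, such that the following holds. For $\theta\in[0,1]$, put $R_\theta=R_0-\theta R_1$ and $U_\theta=s-h+R_\theta$.*

*(a) $R_\theta$ is small, and $|R_\theta|\le\varepsilon s^3$ on $[0,1]^2$.*

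*(b) If $\theta\ge\omega$, then $\langle U_\theta\rangle\le0$ for every network.*

*(c) A network with $\langle U_\theta\rangle>0$ has $S\le1/200$ and $\kappa\le S^3$.*

*(d) If $\theta<\omega$, there are $\alpha>0$ and profiles $a$, with $S=S(a)$ arbitrarily small and all entries at most $2S$, such that $\langle U_\theta\rangle$ on $G_n(a)$ tends to a limit of at least $\alpha S^J$.*

*Proof.* Take $V$ from Proposition 2. Choose an integer $p\ge2$ and $Q\in\mathbb Q[S]$ with $Q(0)=1$ such that $S^pQ(S)V(h,S)$ is a polynomial. Choose $0<S_0\le1/200$ such that on $(0,S_0]$ we have $Q>0$ and Proposition 2(a) applies. For a large integer $A$, put
$$F(h,S)=S^pQ(S)V(h,S)-AS^{p+1}.$$
We take $A$ so large that $F\le-1$ on $[0,1]\times[S_0,1]$, and that $Q(S)(\omega+S)-AS\le\omega-S$ on $(0,S_0]$. By Example 1, every complete multipartite network then satisfies
$$\langle F(h,S)\rangle\le\omega S^p-S^{p+1}.$$

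Now consider an arbitrary network. The changes in Lemma 2 alter the $h_i$ by at most $4\sqrt\kappa$ on average in absolute value, and so alter $S$ by at most $4\sqrt\kappa$. Polynomials are Lipschitz on $[0,1]^2$. Hence there is a constant $\Lambda$ such that every network satisfies
$$\langle F(h,S)\rangle\le\omega S^p-S^{p+1}+\Lambda\sqrt\kappa.$$
Put $J=2p+1$ and multiply by $S^{p+1}$. Since $\Lambda\sqrt\kappa\,S^{p+1}-S^{2p+2}\le\Lambda^2\kappa/4$, we obtain
$$S^{p+1}\langle F(h,S)\rangle\le\omega S^J+\Lambda^2\kappa/4.\tag{9}$$

For a small rational $\eta\in(0,1/2]$, define
$$R_0=\eta(1-s)s^{p+1}F(h,s),\qquad R_1=\eta(1-s)s^J.$$
Part (a) holds when $\eta$ is small enough. By Lemma 1,
$$\langle U_\theta\rangle=-\kappa+\langle R_\theta(h,S)\rangle+O(\eta\kappa),\tag{10}$$
where the implied constant is independent of $\eta$, $\theta$ and the network. Combining (9) and (10), and decreasing $\eta$ if necessary, we get
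$$\langle U_\theta\rangle\le-\kappa/2+\eta(1-S)(\omega-\theta)S^J.$$

This proves (b). It also shows that $\langle U_\theta\rangle>0$ implies $\kappa\le2\eta S^J\le S^3$. If $S>1/200$, then $R_\theta(h,S)\le0$ for all $h\in[0,1]$, so (10) gives $\langle U_\theta\rangle\le0$ for small $\eta$. This proves (c).

For (d), choose a rational $\rho\in(\theta,\omega)$ and take the profiles of Proposition 2(b). The networks $G_n(a)$ have no defects, so their averages $\langle U_\theta\rangle$ tend to
$$\langle R_\theta(\cdot,S)\rangle_a=\big(\eta(\rho-\theta)+o(1)\big)S^J\qquad(S\to0).$$
Take $\alpha=\eta(\rho-\theta)/2$. ∎

## V. Price of Stability of the Constructed Games

**Theorem 1.** *Let $\omega\in(0,1)$ be left-c.e. There are $R_0,R_1\in\mathbb Q[h,s]$ such that the games $\Gamma_1(R_0-\theta R_1)$, for $\theta\in[0,1]$, have the following properties.*

*(i) Isolated nodes receive $0$, and payoffs are strictly decreasing in $\sigma_i$. For every $n\ge2$, the unique best pairwise stable network is $K_n$.*

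*(ii) If $\theta\ge\omega$, then $K_n$ is the unique efficient network and $\mathrm{PoS}_n=1$, for every $n\ge2$.*

*(iii) If $\theta<\omega$, then $\mathrm{PoS}_n=\Theta(1/n)$, with constants that may depend on $\theta$.*

*Proof.* Apply Proposition 3 with $\varepsilon=1$. An isolated node has $h_i=s_i=1$, so it receives $0$. Payoffs decrease in $\sigma_i$ because $R_\theta$ is small. The total payoff is
$$u(G)=\sum_id_i+n^3\langle U_\theta\rangle.$$
In $K_n$ we have $h_i=s_i=1/n$, so Proposition 3(a) gives $|u(K_n)-n(n-1)|\le1$. An incomplete network with $\langle U_\theta\rangle\le0$ has $u(G)\le n(n-1)-2<u(K_n)$.

By Propositions 3(c) and 1(b), every incomplete stable network has $\langle U_\theta\rangle\le0$. Since $K_n$ is stable by Proposition 1(a), this proves (i). If $\theta\ge\omega$, every network has $\langle U_\theta\rangle\le0$, which proves (ii).

If $\theta<\omega$, fix one profile from Proposition 3(d). Then $u(G_n(a))=\Omega(n^3)$. Every network has $u(G)=O(n^3)$, and $u(K_n)=\Theta(n^2)$. This proves (iii). ∎

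The ratio in (iii) tends to zero because the complete network earns a payoff of lower order than $n^3$. The threshold itself does not depend on that feature. It also occurs arbitrarily close to the model (1), whose payoffs are of order $n$.

**Theorem 2.** *Let $\delta-c=\delta^2$, let $\omega\in(0,1)$ be left-c.e., and let $\varepsilon>0$. There are rational polynomials $R_0,R_1,g$ such that, for every $\theta\in[0,1]$, the game $\Gamma_2(R_0-\theta R_1,g)$ has the following properties.*

*(i) $|u_i-u_i^0|\le\varepsilon n$ for every node of every network.*

*(ii) If $\theta\ge\omega$, then $\mathrm{PoS}_n=1-O(1/n)$.*

*(iii) If $\theta<\omega$, then $\limsup_{n\to\infty}\mathrm{PoS}_n<1$.*

*Proof.* Apply Proposition 3 with $\varepsilon/2$. For an integer $M\ge2$, put
$$g(h)=\int_0^h\frac{(1-x^J)^M}{(1-x)^2}\,dx.$$
This is a rational polynomial. By dominated convergence it tends to $0$ uniformly on $[0,1]$ as $M\to\infty$. Also $0\le g'\le(1-h)^{-2}\le2$ on $[0,1/10]$. Fix $M$ so that $g$ is small and $|g|\le\varepsilon/2$. This gives (i).

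The function
$$\phi(h)=\frac h{1-h}-g(h)=\int_0^h\frac{1-(1-x^J)^M}{(1-x)^2}\,dx$$
is nonnegative and nondecreasing on $[0,1)$, and $\phi(h)=O(h^{J+1})$ as $h\to0$.

A non-isolated node has $u_i^0/\delta^2=2d_i-2\sigma_i/d_i+O(1)$. By (2), this equals $n+n(s_i-h_i)/(1-h_i)+O(1)$. Therefore
$$\frac{u_i}{\delta^2n}=1+U_\theta(h_i,s_i)+\phi(h_i)(s_i-h_i)+O(1/n).\tag{11}$$
An isolated node has $u_i=0$ and $U_\theta(h_i,s_i)=0$.

Linked nodes $i$ and $j$ have at least $d_i+d_j-n$ common neighbours. Summing over $j\in N_i$ and using (2) gives $n^2(s_i-h_i)\le\sum_{j\in N_i}(d_i-d_j)$. Hence
$$n^2\sum_{i:\,d_i>0}\phi(h_i)(s_i-h_i)\le\sum_{\text{links }ij}\big(\phi(h_i)-\phi(h_j)\big)(d_i-d_j)\le0.$$
It follows that every network satisfies
$$\frac{u(G)}{\delta^2n^2}\le1+\langle U_\theta\rangle+O(1/n).\tag{12}$$
For $K_n$ the left side is $1+O(1/n)$ by (11), and $K_n$ is stable for $n\ge20$. Together with Proposition 3(b), this proves (ii).

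Now let $\theta<\omega$. By Propositions 3(c) and 1(b), every incomplete stable network has $\langle U_\theta\rangle\le0$. So by (12), every stable network has $u(G)/(\delta^2n^2)\le1+O(1/n)$. For the profiles of Proposition 3(d), equation (11) gives
$$\liminf_{n\to\infty}\frac{u(G_n(a))}{\delta^2n^2}\ge1+\alpha S^J-O(S^{J+2}).$$
This exceeds $1$ for a fixed profile with $S$ sufficiently small, which proves (iii). ∎

Table I summarizes the two theorems.

**Table I. Price of stability on the two sides of the threshold**

| Game | $\theta\ge\omega$ | $\theta<\omega$ |
|---|---|---|
| $\Gamma_1$ | $1$ for every $n\ge2$ | $\Theta(1/n)$ |
| $\Gamma_2$, with $\delta-c=\delta^2$ | $1-O(1/n)$ | upper limit less than $1$ |

To state the consequences, let $W_{j,k}$ be the graph formed by $j$ edges and $k$ triangles that share one vertex and are otherwise disjoint. Its homomorphism density in $G$ is
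$$t(W_{j,k},G)=\frac1n\sum_i\Big(\frac{d_i}n\Big)^j\Big(\frac{2\sigma_i}{n^2}\Big)^k.$$

**Theorem 3.** *(i) There is a fixed family as in Theorem 1 for which no algorithm decides, given a rational $\theta\in[0,1]$, whether $\mathrm{PoS}_n=1$ for all $n\ge2$ or $\mathrm{PoS}_n\to0$. Likewise, for every $\varepsilon>0$ there is a fixed family as in Theorem 2 for which no algorithm decides whether $\mathrm{PoS}_n\to1$.*

*(ii) There is a fixed finite set $\mathcal F$ of graphs $W_{j,k}$ for which no algorithm decides, given integers $(c_W)_{W\in\mathcal F}$, whether $\sum_{W\in\mathcal F}c_W\,t(W,G)\ge0$ for every graph $G$.*

*(iii) A real $\omega\in(0,1)$ is left-c.e. if and only if there are $A,B\in\mathbb Q[h,s]$, with $B\ge0$ on $[0,1]^2$, such that $\omega$ is the least $\theta$ for which $\langle A\rangle\le\theta\langle B\rangle$ holds in every network.*

*Proof.* Following Specker [16], let $\omega=\sum_{k\in\mathcal H}4^{-k}$, where $\mathcal H\subseteq\{1,2,\dots\}$ is the halting set. This number is left-c.e. An algorithm deciding whether a rational $\theta$ is at least $\omega$ would approximate $\omega$ by bisection, and would therefore decide $\mathcal H$. Part (i) now follows from Theorems 1 and 2.

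By Proposition 3(b) and (d), the inequality $\langle U_\theta\rangle\le0$ holds for every network exactly when $\theta\ge\omega$. Expanding $U_\theta$ in $d_i/n$ and $2\sigma_i/n^2$ turns it into a linear inequality in finitely many densities $t(W_{j,k},G)$. The graphs involved can be chosen independently of $\theta$. Clearing denominators proves (ii).

For (iii), given a left-c.e. $\omega$, take $A=s-h+R_0$ and $B=R_1$ from Proposition 3. Conversely, a rational $\theta$ lies below the least constant exactly when some finite network violates the inequality. An algorithm can list such $\theta$ by examining all networks. ∎

*Remark 1.* In the first family of Theorem 3(i), for rational $\theta<\omega$, the least $n$ with $\mathrm{PoS}_n<1$ is not bounded by any total computable function of $\theta$. Otherwise, exhaustive enumeration up to that bound would decide whether $\theta<\omega$. So no computable rule tells us how large a population must be examined to reveal the inefficiency.

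*Remark 2.* Both local statistics are needed. In a large random graph with link probability $x$, all nodes have $(d_i/n,\,2\sigma_i/n^2)$ close to $(x,x^2)$ with high probability. Hence a polynomial in just one of these two quantities has nonpositive average in every network exactly when it is nonpositive on $[0,1]$, and this is decidable.

## VI. Conclusions and Future Work

For polynomial payoffs in a node's degree and the number of links among its neighbours, both normalized by the population size, the compatibility of stability and efficiency is undecidable. Even when a family has a single transition, that transition can be any left-c.e. real in $(0,1)$. The explicit parameter ranges found in [3] therefore reflect the particular payoff (1), and locality alone does not guarantee that such ranges can be found.

Our payoffs were constructed for the proof and have high degree in $\sigma$. The generalization suggested in [3], which replaces the factor $d_i$ in the bridging term by an increasing function of $d_i$, is affine in $\sigma$. Our argument does not apply to it, because our nodes must evaluate high powers of their estimate of $S$. It remains open whether the inequalities in Theorem 3(ii) are decidable when only the graphs $W_{j,0}$ and $W_{j,1}$ are allowed. It would also be interesting to know whether one can decide, for polynomial localized payoffs, if a pairwise stable network exists for every $n$.
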